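# CLARKE'S THEORY IN ORDER COMPLETE BANACH LATTICES: RADEMACHER'S THEOREM AND MEDIAL LIMITS

Claude

*Autonomous unpublished manuscript*

We ask for which order complete Banach lattices the o-Lipschitz mappings obey Rademacher's theorem. This property implies the mean value inequality and, on separable domains, Clarke's gradient formula. For lattices with the σ-finite chain condition, which include all lattices with a strictly positive functional, we characterize it by a scalarization rule for generalized gradients. In this class, the lattices whose principal ideals are $L^\infty$ spaces of finite measures are the only examples if and only if there is no medial limit. For arbitrary order complete Banach lattices, the assertion that these are the only examples is independent of ZFC, provided a supercompact cardinal is consistent.

**1. Introduction.** Clarke's generalized gradient [6] has two descriptions. One uses the generalized directional derivative. The other uses limits of ordinary gradients, which exist almost everywhere by Rademacher's theorem. Papageorgiou [17] carried the first description over to mappings with values in an order complete Banach lattice $Y$ that locally satisfy $|f(x)-f(z)|\le y\|x-z\|$. He obtained nonempty generalized gradients and rules for computing with them.

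The second description and the mean value theorem are absent from that theory, and some restriction on $Y$ is needed to recover them. Let $Y$ be the lattice of bounded Borel functions on $[0,1]$ modulo meager sets. Let $g$ be a primitive of the indicator of a Cantor set of positive measure, and put $f(t)=g(t+\cdot)$. Since $g$ is locally constant off a nowhere dense set, $\partial f(t)=\{0\}$ for every $t$. Yet $f$ is not constant.

Say that $Y$ has the *Rademacher property* if every o-Lipschitz curve in $Y$ is order differentiable almost everywhere. Fubini's theorem gives this property when $Y$ is *of measure type*, that is, when its principal ideals are $L^\infty$ spaces of finite measures. Results of Christensen [5] and of Farah and Zapletal [8] on the failure of Fubini's theorem suggest that there should be no other examples. We show that ZFC does not decide this and, under a chain condition, we find the exact obstruction.

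In §2 we represent o-Lipschitz mappings by families of real functions. In §3 we show that the Rademacher property yields the mean value inequality and, on separable domains, Clarke's formula.

In §4 we assume the σ-finite chain condition. We prove that the Rademacher property holds exactly when each principal ideal has a strictly positive functional $\nu$ such that
$$(\nu\circ f)'(t)\in\nu(\partial f(t))\quad\text{a.e.}$$
for all o-Lipschitz curves $f$ in that ideal (Theorem 4.1).

In §5 we prove that a lattice with this chain condition can have the Rademacher property without being of measure type if and only if a medial limit exists (Theorem 5.1). From a medial limit we construct such a lattice with no nonzero order continuous functional. The theorems of §§2–5 are theorems of ZFC.

In §6 we drop the chain condition. Starting from a supercompact cardinal, we obtain a model in which every order complete Banach lattice with the Rademacher property is of measure type. Earlier work is discussed in §7.

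Throughout, $X$ is a real Banach space, $Y$ is an order complete Banach lattice, $\mathbb N=\{1,2,\dots\}$, and $\lambda$ is Lebesgue measure. A subset of a probability space is *thick* if its outer measure is one.

**2. o-Lipschitz mappings and their fibres.**

DEFINITION 2.1. A mapping $f:X\to Y$ is *locally o-Lipschitz* if each bounded set admits a $y\ge0$ such that $|f(x)-f(z)|\le y\|x-z\|$ on that set. It is *o-Lipschitz* if one $y$ serves on all of $X$. We put
$$f^0(x;d)=\inf_{\varepsilon>0}\ \sup_{\|z-x\|<\varepsilon,\ 0<s<\varepsilon}\frac{f(z+sd)-f(z)}s,$$
$$\partial f(x)=\{\Lambda\in\mathcal L(X,Y):\Lambda d\le f^0(x;d)\text{ for all }d\}.$$
We call $f$ *o-differentiable* at $x$, with derivative $f'(x)\in\mathcal L(X,Y)$, if
$$\inf_{\varepsilon>0}\ \sup_{0<|s|<\varepsilon}\left|\frac{f(x+sd)-f(x)}s-f'(x)d\right|=0\quad\text{for all }d.$$

*Note.* In [17, §3], $f^0$ is introduced through sequences and then written in the above form. We use only this form. For a curve $f:\mathbb R\to Y$ we identify $\partial f(t)$ with the order interval from $-f^0(t;-1)$ to $f^0(t;1)$.

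For $e>0$, the principal ideal $Y_e$ is identified with $C(K)$, where $K$ is compact and extremally disconnected and $e=1$. Order limits in $Y_e$ are also order limits in $Y$. Every countable subset of $Y$ lies in some $Y_e$. In particular, the values and the constants of a locally o-Lipschitz mapping can be placed in one principal ideal. We write $B$ for the complete Boolean algebra of clopen subsets of $K$, and identify these sets with their indicators.

DEFINITION 2.2.

(a) $Y$ has the *Rademacher property* if every o-Lipschitz $f:\mathbb R\to Y$ is o-differentiable a.e.

(b) $Y$ has the *strong mean value property* if $f(1)-f(0)\le u$ whenever $f:\mathbb R\to Y$ is o-Lipschitz, $u\in Y$, and $f^0(t;1)\le u$ on a thick subset of $[0,1]$.

(c) $Y$ is *of measure type* if each $Y_e$ is lattice isomorphic to $L^\infty$ of a finite measure. Equivalently, each $B$ carries a strictly positive, countably additive, finite measure.

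(d) $Y$ satisfies the *σ-finite chain condition* if, for each $e$, we can write $B\setminus\{0\}=\bigcup_nB_n$, where no $B_n$ contains an infinite disjoint family.

Each of (a) and (b) holds for $Y$ exactly when it holds for all the $Y_e$. Condition (d) holds if every $Y_e$ has a strictly positive functional $m$: take $B_n=\{b:m(b)>1/n\}$. So it holds for lattices of measure type. It also holds whenever $Y$ embeds in $\ell_\infty$ as a Banach space, since a weighted sum of the moduli of the coordinate functionals is then strictly positive.

Fix $K$. "Quasi-all $k$" means all $k$ outside a meager subset of $K$. A bounded Borel function $u$ on $K$ agrees at quasi-all points with a unique $[u]\in C(K)$. The map $u\mapsto[u]$ is a linear lattice homomorphism, and it preserves suprema of bounded sequences (see [9, Vol. 3]). For a Borel set $D$ we write $[D]\in B$.

LEMMA 2.1. *Let $X$ be separable. Let $F(x,k)=F_k(x)$ be bounded and Borel in $k$, and Lipschitz in $x$ on bounded sets, uniformly in $k$. Then $f(x)=[F(x,\cdot)]$ is locally o-Lipschitz and*
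$$f^0(x;d)=[k\mapsto F_k^0(x;d)].$$
*Moreover, $f$ is o-differentiable at $x$ if and only if $F_k$ is Gateaux differentiable at $x$ for quasi-all $k$. In that case $f'(x)d=[k\mapsto F_k'(x)d]$.*

*Proof.* By continuity, the suprema and infima in Definition 2.1 can be taken over countable sets, both in $C(K)$ and pointwise. They therefore commute with $[\,\cdot\,]$. This gives the formula for $f^0$ and the "if" part. If $f'(x)$ exists, then for quasi-all $k$ the derivative of $F_k$ at $x$ in the direction $d$ equals $(f'(x)d)(k)$ for all $d$ in a countable dense set. The Lipschitz condition extends this to all $d$. □

A locally o-Lipschitz $f:X\to C(K)$ has this form with $F(x,k)=f(x)(k)$. We shall use the upper derivative
$$F^+_d(x,k)=\limsup_n\,n\big(F(x+d/n,k)-F(x,k)\big).$$
By the lemma,
$$-f^0(x;-d)\le[F_d^+(x,\cdot)]\le f^0(x;d).\tag{2.1}$$

From now on $(T,\mu)$ denotes a standard Borel probability space. A *kernel* over $T$ is a bounded function $G$ on $T\times K$, measurable for the product of the Borel σ-algebras. We put
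$$G[t]=[G(t,\cdot)],\qquad \mu G=\Big[\int G(t,\cdot)\,d\mu(t)\Big].$$
A *test* is a set $A\subset T\times K$ whose indicator is a kernel. Its values $A[t]$ belong to $B$. Its *size* is $\|A\|=\sup_k\mu(A^k)$, where $A^k=\{t:(t,k)\in A\}$. We need three operations on tests.

*Conditioning.* If $\mu^*(S)\ge1/2$, replace $T$ by a Borel hull of $S$ with the normalized measure. The size at most doubles, and $S$ becomes thick.

*Joining.* Given countably many tests $A_n$ over $T_n$, their join is the test $A=\{(t,k):(t_n,k)\in A_n\text{ for some }n\}$ over $\prod T_n$. It satisfies $\|A\|\le\sum\|A_n\|$ and $A[t]=\bigvee A_n[t_n]$. Recall that a product of thick sets is thick [9, 254L].

*Transfer.* Any test can be pulled back to $[0,1]$ by a Borel map $\psi$ carrying $\lambda$ to $\mu$. Sizes are unchanged, and $\lambda^*(\psi^{-1}S)=\mu^*(S)$. Indeed, if a Borel set $E$ misses $\psi^{-1}S$, then the analytic set $\psi(E)$ misses $S$ and has measure at least $\lambda(E)$.

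DEFINITION 2.3. We consider two properties of $K$.

(F) If $\|A\|=0$, then $A[t]=0$ for almost all $t$.

(O) If $\|A\|<1$, $a\in B$, and $a\le A[t]$ on a thick set, then $a=0$.

LEMMA 2.2. *Property (F) implies (O). If (O) holds and a kernel $G$ satisfies $G[t]\le u\in C(K)$ on a thick set, then for quasi-all $k$ we have $G(\cdot,k)\le u(k)$ a.e.*

*Proof.* Suppose $\|A\|<1$ and $a\le A[t]$ on a thick set $S$. The test $\{(t,k):(t_n,k)\in A\text{ for all }n\}$ over $T^{\mathbb N}$ has size zero, and its values dominate $a$ on the thick set $S^{\mathbb N}$. So (F) gives $a=0$.

For the second assertion, let $A=\{(t,k):G(t,k)\le u(k)\}$ and $D_n=\{k:\mu(A^k)\le1-1/n\}$. The test $A\cap(T\times D_n)$ has size less than one and has the value $[D_n]$ on a thick set. Hence each $D_n$ is meager. □

Call $U\subset\mathbb R\times K$ *fibrewise open* if $U=\bigcup_JJ\times D_J$, where $J$ runs over the bounded open rational intervals and the $D_J$ are Borel. These sets are closed under countable unions and finite intersections.

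LEMMA 2.3. *If $A$ is a test over $[0,1]$ and $\varepsilon>0$, there is a fibrewise open $U\supset A$ with $\lambda(U^k\setminus A^k)\le\varepsilon$ for all $k$.*

*Proof.* The class of sets admitting such covers for every $\varepsilon$ contains the rectangles and is closed under countable unions. Suppose sets $A_n$ in the class decrease to $A$. Partition $K$ into Borel sets according to the first $n$ with $\lambda(A_n^k\setminus A^k)\le\varepsilon/2$. Over the $n$th part use an $\varepsilon/2$-cover of $A_n$. This covers $A$ as required, and the monotone class theorem applies. □

**3. The Rademacher property and Clarke's formula.** No chain condition is assumed in this section.

PROPOSITION 3.1. *$C(K)$ has the Rademacher property if and only if (F) holds.*

*Proof.* Assume (F), and let $f$ be an o-Lipschitz curve. Over any bounded interval, the pairs $(t,k)$ such that $F_k$ is not differentiable at $t$ form a test of size zero. Lemma 2.1 shows that $f$ is o-differentiable a.e.

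Conversely, let $\|A\|=0$. By transfer we may take $T=[0,1]$. Choose fibrewise open sets $V_j\supset A$ with $\lambda(V_j^k)\le2^{-j-3}$. Put $U_0=(-1,2)\times K$, and define
$$O_{n,j}=\{(t,k):\operatorname{dist}(t,\mathbb R\setminus U_n^k)>2^{-j}\},\qquad U_{n+1}=\bigcup_j(O_{n,j}\cap V_j).$$
These sets are fibrewise open, because inclusion of a fixed compact interval in $U_n^k$ is a Borel condition on $k$. Also $A\subset U_{n+1}\subset U_n$. A component $I$ of $U_n^k$ meets $O_{n,j}^k$ only when $2^{-j}<\lambda(I)/2$. Therefore
$$\lambda(U_{n+1}^k\cap I)\le\lambda(I)/8.$$

Let $h=\sum_{n\ge0}(-1)^n1_{U_n\setminus U_{n+1}}$ and $F(t,k)=\int_0^th(s,k)\,ds$. If $t\in A^k$, the components of $U_n^k$ containing $t$ shrink to $t$. The mean of $(-1)^nh(\cdot,k)$ over the $n$th of them is at least $3/4$. So $F_k$ is not differentiable at $t$. By Lemma 2.1, the o-Lipschitz curve $f(t)=[F(t,\cdot)]$ is not o-differentiable at any $t$ with $A[t]\ne0$. The Rademacher property makes this set null. □

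PROPOSITION 3.2. *$C(K)$ has the strong mean value property if and only if (O) holds. If (O) fails, there is an o-Lipschitz curve $f$ with $f(1)>f(0)$ and $\partial f(t)=\{0\}$ on a thick subset of $[0,1]$.*

*Proof.* Assume (O), and let $f^0(t;1)\le u$ on a thick set. By (2.1) and Lemma 2.2, for quasi-all $k$ we have $F_k'\le u(k)$ a.e. on $[0,1]$. Integration gives $f(1)-f(0)\le u$.

If (O) fails, there are $a\ne0$ and a test $A$ over $[0,1]$ with $\|A\|<1$ and $a\le A[t]$ on a thick set $S$. Choose a fibrewise open $U\supset A$ with $\lambda(U^k)\le c<1$ for all $k$. Put
$$F(t,k)=1_a(k)\int_0^t1_{[0,1]\setminus U^k}(s)\,ds,\qquad f(t)=[F(t,\cdot)].$$
For $t\in S$ and quasi-all $k$, the function $F_k$ is constant near $t$. So $\partial f(t)=\{0\}$ on $S$, while $f(1)-f(0)\ge(1-c)a$. □

THEOREM 3.1. *Let $Y$ have the Rademacher property, and let $f:X\to Y$ be locally o-Lipschitz.*

(1) *$Y$ has the strong mean value property. In particular,*
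$$f(z)-f(x)\le\sup_{0\le t\le1}f^0(x+t(z-x);z-x).$$

(2) *Let $X$ be separable and let $\gamma$ be a nondegenerate centered Gaussian measure on $X$. Then $f$ is o-differentiable $\gamma$-a.e. If $D$ is any set of full measure consisting of points of o-differentiability, then for all $x,d$,*
$$f^0(x;d)=\inf_{\varepsilon>0}\ \sup\{f'(z)d:z\in D,\ \|z-x\|<\varepsilon\}.$$

*Proof.* Part (1) follows from Lemma 2.2 and the two propositions, applied to $f$ along a segment.

For (2), work in $C(K)$ with $F(x,k)=f(x)(k)$. The pairs $(x,k)$ such that $F_k$ is not Gateaux differentiable at $x$ form a test over $(X,\gamma)$. Indeed, differentiability means that the directional derivatives exist and are additive on a countable dense rational subspace. This test has size zero, since real locally Lipschitz functions on $X$ are Gateaux differentiable $\gamma$-a.e. [2, Chapter 6]. Now (F) and Lemma 2.1 give the first assertion.

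The inequality $\ge$ in the formula is immediate. For the other one, let $V$ be an open ball about $x$ and put $u=\sup\{f'(z)d:z\in D\cap V\}$. Lemma 2.2 shows that, for quasi-all $k$, we have $F_d^+(\cdot,k)\le u(k)$ a.e. on $V$. Fix such a $k$ and a Lipschitz constant $L$ for $F_k$ on $V$.

Let $d'$ belong to the Cameron–Martin space of $\gamma$. Then $F_{d'}^+(\cdot,k)\le u(k)+L\|d-d'\|$ a.e. on $V$. Translations along $d'$ preserve null sets. So, for almost every $z\in V$, this inequality holds at almost every point of $(z+\mathbb Rd')\cap V$. For these $z$,
$$F_k(z+sd')-F_k(z)\le s\big(u(k)+L\|d-d'\|\big)\qquad(s>0,\ z+sd'\in V).$$
Such $z$ are dense in $V$, and such $d'$ are dense in $X$. Hence $F_k^0(x;d)\le u(k)$, and Lemma 2.1 gives $f^0(x;d)\le u$. □

**4. Scalarization of generalized gradients.**

DEFINITION 4.1. A positive functional $\nu$ on $C(K)$ is *medial* if, for every $(T,\mu)$ and every kernel $G$ over $T$, the function $t\mapsto\nu(G[t])$ is $\mu$-measurable and
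$$\int\nu(G[t])\,d\mu(t)=\nu(\mu G).$$

If $\nu$ is countably additive on $B$, then $D\mapsto\nu([D])$ is a Borel measure on $K$, and $\nu$ is medial by Fubini's theorem. Our aim is to construct a medial functional from (O). The first step is to find any strictly positive functional.

LEMMA 4.1. *Suppose $B$ satisfies the σ-finite chain condition. Suppose also that no test of size less than one has a nonzero element of $B$ below all of its values. Then $C(K)$ has a strictly positive functional.*

*Proof.* We may take the sets $B_n$ of Definition 2.2 to be upward closed. A finitely valued random element $\xi$ of $B$ defines a test over a finite space, of size $\|\mathbb E\xi\|_\infty$. Let $C_n$ consist of those $a\in B$ for which
$$\mathbb P(a\setminus\xi\in B_n)\ge1/2$$
for every such $\xi$ of size at most $2^{-n-2}$.

Suppose $a$ belongs to no $C_n$. By conditioning, we find $\xi_n$ of size at most $2^{-n-1}$ such that $a\setminus\xi_n$ never lies in $B_n$. Their join $A$ has size at most $1/2$. For every $t$, the element $a\setminus A[t]$ belongs to no $B_n$, so it is zero. By hypothesis $a=0$. Thus the $C_n$ cover $B\setminus\{0\}$.

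Next suppose that the convex hull of some $C_n$ contains elements of arbitrarily small norm. Then there are independent, finitely valued random elements $\xi_1,\xi_2,\dots$ of $C_n$ with $\|\mathbb E\xi_i\|_\infty\le2^{-n-2-i}$. Put
$$\eta_i=\xi_i\setminus(\xi_1\vee\dots\vee\xi_{i-1}).$$
The element being subtracted is independent of $\xi_i$ and has size at most $2^{-n-2}$. So $\mathbb P(\eta_i\in B_n)\ge1/2$ for each $i$. With probability at least $1/2$, infinitely many $\eta_i$ lie in $B_n$. They are disjoint, which is a contradiction.

By the Hahn–Banach theorem, each nonempty $C_n$ therefore admits a functional $\varphi_n$ of norm one that is bounded below on $C_n$ by a positive constant. The functional $\sum2^{-n}|\varphi_n|$ is strictly positive. □

For a general functional $m$, the function $m(A[t])$ need not be measurable. We therefore use upper and lower integrals. For bounded functions, comparison with Borel majorants gives
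$$\int_{T\times T'}^*w\ge\int_T^*\int_{T'}^*w,\qquad \int^*_{T\times T'}\big(u(t)+v(t')\big)=\int_T^*u+\int_{T'}^*v.\tag{4.1}$$
The second step removes from $m$ the part that tests of arbitrarily small size can capture.

LEMMA 4.2. *Suppose (O) holds and $C(K)$ has a strictly positive functional $m$. Then there is a strictly positive functional $\nu\le m$ such that*
$$\lim_{\varepsilon\downarrow0}\ \sup_{\|A\|\le\varepsilon}\int^*\nu(A[t])\,d\mu(t)=0.\tag{4.2}$$
*The supremum is over tests over all spaces $(T,\mu)$.*

*Proof.* For $b\in B$ put
$$\theta_\varepsilon(b)=\sup_{\|A\|\le\varepsilon}\int^*m(b\wedge A[t])\,d\mu(t),\qquad\theta(b)=\inf_{\varepsilon>0}\theta_\varepsilon(b).$$
For disjoint $b,c$ we have
$$\theta_\varepsilon(b\vee c)\le\theta_\varepsilon(b)+\theta_\varepsilon(c)\le\theta_{2\varepsilon}(b\vee c).\tag{4.3}$$
The first inequality is subadditivity of the upper integral. The second follows by joining two tests and using (4.1). So $\theta$ is finitely additive and $0\le\theta\le m$. Hence $\nu=m-\theta$ extends to a positive functional on $C(K)$.

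Suppose $a\in B$ and $\nu(a)=0$. There are then tests $A_n$ with
$$\|A_n\|\le2^{-n-2},\qquad\int_*m(a\setminus A_n[t])\,d\mu_n(t)<\frac1{2n}.$$
The set $S_n=\{t:m(a\setminus A_n[t])<1/n\}$ has outer measure at least $1/2$. Condition on $S_n$ for each $n$, and join the resulting tests. We obtain $A$ with $\|A\|\le1/2$ and $m(a\setminus A[t])=0$ on the thick set $\prod S_n$. Since $m$ is strictly positive, $a\le A[t]$ there, and (O) gives $a=0$. So $\nu$ is strictly positive.

To prove (4.2), fix $\delta>0$ and choose $\varepsilon$ with $\theta_{2\varepsilon}(1)\le\theta(1)+\delta$. Applying (4.3) to $b$ and its complement, we get
$$\theta_\varepsilon(b)\le\theta(b)+\delta\quad\text{for all }b\in B.$$
Choose a test $A'$ over $(T',\mu')$ with $\|A'\|\le\varepsilon$ and $\int^*m(A'[s])\,d\mu'\ge\theta(1)-\delta$. For every $b\in B$,
$$\begin{aligned}\int^*m(b\vee A'[s])\,d\mu'&\ge m(b)+\int^*m(A'[s])\,d\mu'-\int^*m(b\wedge A'[s])\,d\mu'\\&\ge\nu(b)+\theta(1)-2\delta.\end{aligned}$$
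Now let $\|A\|\le\varepsilon$. Take $b=A[t]$ and apply (4.1) to the join of $A$ and $A'$. This gives
$$\theta(1)+\delta\ge\theta_{2\varepsilon}(1)\ge\int^*\nu(A[t])\,d\mu+\theta(1)-2\delta.$$
So the upper integral is at most $3\delta$. □

The third step obtains measurability from the law of large numbers.

LEMMA 4.3. *A positive functional satisfying (4.2) is medial.*

*Proof.* Let $G$ be a kernel. After subtracting its mean, we may assume that $\int G(t,k)\,d\mu(t)=0$ for all $k$, and that $|G|\le c$. Over $T^N$ put
$$G_N(t,k)=\frac1N\sum_{j\le N}G(t_j,k),\qquad A_N=\{G_N>\delta\}.$$
Chebyshev's inequality gives $\|A_N\|\le c^2/(N\delta^2)$, and $G_N\le\delta+c1_{A_N}$. By (4.1),
$$\int_T^*\nu(G[t])=\int_{T^N}^*\nu(G_N[t])\le\delta\nu(1)+c\int_{T^N}^*\nu(A_N[t]).$$
Let $N\to\infty$ and then $\delta\downarrow0$. The upper integral of $\nu(G[t])$ is at most zero. The same argument for $-G$ shows that its lower integral is at least zero. So the function is measurable, with integral zero. □

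THEOREM 4.1. *Let $Y$ satisfy the σ-finite chain condition. The following are equivalent.*

(1) *$Y$ has the Rademacher property.*

(2) *$Y$ has the strong mean value property.*

(3) *Each $Y_e$ has a strictly positive functional $\nu$ such that $(\nu\circ f)'(t)\in\nu(\partial f(t))$ a.e., for every o-Lipschitz $f:\mathbb R\to Y_e$ with constant in $Y_e$.*

(4) *Each $Y_e$ has a strictly positive medial functional.*

*Proof.* Theorem 3.1 gives (1)⇒(2). Proposition 3.2 and the three lemmas give (2)⇒(4).

Assume (4). If $\|A\|=0$, then $\int\nu(A[t])\,d\mu=0$, so $A[t]=0$ a.e. This is (F), and (1) follows. Moreover, for an o-Lipschitz curve in $Y_e$, mediality gives
$$\nu(f(\beta))-\nu(f(\alpha))=\int_\alpha^\beta\nu(F_1^+[t])\,dt\qquad(\alpha<\beta).$$
Since $F_1^+[t]\in\partial f(t)$ by (2.1), we obtain (3).

Finally, assume (3) and suppose (2) fails. For the curve of Proposition 3.2, the measurable function $(\nu\circ f)'$ vanishes on a thick subset of $[0,1]$, hence a.e. there. This contradicts $\nu(f(1)-f(0))>0$. □

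In particular, every lattice of measure type has the Rademacher property.

COROLLARY. *If $Y$ satisfies the σ-finite chain condition and some $Y_e$ has no strictly positive functional, then some nonconstant o-Lipschitz curve in $Y$ has $\partial f(t)=\{0\}$ for every $t$.*

*Proof.* By Lemma 4.1, the construction in Proposition 3.2 applies with $S=[0,1]$. □

**5. Medial limits and a lattice of harmonic functions.** A *medial limit* is a positive functional $M$ on $\ell_\infty$ which extends the ordinary limit and has the following property. For every $(T,\mu)$ and every uniformly bounded sequence of $\mu$-measurable functions $\xi_j$, the function $M((\xi_j(t))_j)$ is $\mu$-measurable and
$$\int M\big((\xi_j(t))_j\big)\,d\mu=M\Big(\Big(\int\xi_j\,d\mu\Big)_j\Big).$$
Christensen and Mokobodzki proved that medial limits exist under the continuum hypothesis (see [14]). Larson [13] proved that their nonexistence is consistent with ZFC.

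THEOREM 5.1. *The following are equivalent.*

(1) *A medial limit exists.*

(2) *Some order complete Banach lattice with the σ-finite chain condition has the Rademacher property and is not of measure type.*

(3) *Some closed subspace of $\ell_\infty$ containing the constants is, in the inherited norm and order, an order complete Banach lattice with the Rademacher property and with no nonzero order continuous functional.*

*Proof.* Clearly (3) implies (2).

Assume (2). By Theorem 4.1, some $C(K)$ has a medial functional $\nu$ which is not countably additive on $B$. Choose disjoint $b_j$ with $c=\nu(\bigvee b_j)-\sum\nu(b_j)>0$, and define
$$M(\xi)=\frac1c\Big(\nu\Big(\Big[\sum_j\xi_j1_{b_j}\Big]\Big)-\sum_j\xi_j\nu(b_j)\Big),\qquad\xi\in\ell_\infty.$$
This functional is positive, vanishes on finitely supported sequences, and satisfies $M(1)=1$. Given measurable functions $\xi_j(t)$, take Borel versions and apply mediality to the kernel $\sum\xi_j(t)1_{b_j}(k)$. It follows that $M$ is a medial limit.

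It remains to prove (1)⇒(3). Let $M$ be a medial limit.

*The lattice.* Let $W$ be the countable set of finite words in the alphabet $\mathbb N$. Define
$$(Pu)(w)=M\big((u(wj))_j\big),\qquad Y=\{u\in\ell_\infty(W):Pu=u\}.$$
We call the members of $Y$ harmonic. If $v\in\ell_\infty(W)$ and $v\le Pv$, put $v_0=v$ and $v_{\alpha+1}=Pv_\alpha$, and take pointwise suprema at limit ordinals. This sequence increases and stays below every harmonic majorant of $v$. Since $W$ is countable, it is constant from some countable ordinal on. Its final value $Hv$ is the least harmonic majorant of $v$.

The pointwise supremum $v$ of a nonempty subset of $Y$ that is bounded above satisfies $v\le Pv$. Thus $Hv$ is its supremum in $Y$. So $Y$ is an order complete Banach lattice with order unit $1$, and we identify it with $C(K)$.

*The Rademacher property.* We show that all the evaluations $u\mapsto u(w)$ are medial. Fix $(T,\mu)$, and consider the kernels $G$ such that, for every $w$, the function $G[t](w)$ is measurable with integral $(\mu G)(w)$. They form a vector space containing the indicators of measurable rectangles. By the monotone class theorem, it suffices to prove that this space is closed under bounded increasing limits $G_n\uparrow G$.

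Put $v^t(w)=\sup_nG_n[t](w)$ and $\bar v(w)=\sup_n(\mu G_n)(w)$. Then
$$G[t]=Hv^t,\qquad\mu G=H\bar v.$$
For each countable ordinal $\alpha$, the function $t\mapsto v^t_\alpha(w)$ is measurable and
$$\int v_\alpha^t(w)\,d\mu(t)=\bar v_\alpha(w).\tag{5.1}$$
This follows by induction. We use monotone convergence at zero and at limit ordinals, and the defining property of $M$ at successors.

Choose a countable $\alpha$ with $\bar v_{\alpha+1}=\bar v_\alpha$. By (5.1), the nonnegative functions $v^t_{\alpha+1}(w)-v^t_\alpha(w)$ have integral zero. So for almost every $t$ the function $v_\alpha^t$ is harmonic, and hence equals $G[t]$. Now (5.1) is the required identity for $G$.

A sum of all the evaluations with summable positive weights is medial and strictly positive. Hence (F) holds, as in Theorem 4.1, and Proposition 3.1 gives the Rademacher property.

*Order continuous functionals.* Let $b_w$ be the indicator of the set of words beginning with $w$. It is harmonic, because $M$ vanishes on finitely supported sequences. For fixed $n$, the finite sums of distinct $b_w$, with $w$ of length $n$, increase to $1$ in $Y$. Indeed, a harmonic majorant of them is at least $1$ on words of length at least $n$, and then on all words by backward induction.

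If $Y$ had a nonzero order continuous functional, its normalized modulus would be a positive order continuous $\varphi$ with $\varphi(1)=1$. For each $n\ge1$ choose one of the above finite sums $c_n$ with $\varphi(1-c_n)<2^{-n-1}$. Then $\varphi(\bigwedge c_n)\ge1/2$. But $c_n$ vanishes on words shorter than $n$, so $\bigwedge c_n=0$. This is a contradiction. □

COROLLARY. *If ZFC is consistent, it does not decide whether every order complete Banach lattice with a strictly positive functional and the Rademacher property is of measure type.*

**6. Arbitrary order complete lattices.** All filters on $\mathbb N$ are assumed proper and contain the cofinite sets. The image of a filter $\mathcal F$ under $\phi:\mathbb N\to\mathbb N$ is $\{Z:\phi^{-1}Z\in\mathcal F\}$. An ultrafilter is a *P-point* if, for any sequence of its members $Z_n$, it has a member $Z$ with every $Z\setminus Z_n$ finite. Finite-to-one images of P-points are P-points. We use three hypotheses.

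(H1) Some P-point $\mathcal U$ has a base of $\aleph_1$ sets.

(H2) The filter dichotomy holds: every filter has a finite-to-one image which is either the cofinite filter or an ultrafilter.

(H3) The P-ideal dichotomy of [21] holds.

Under (H2) there is no medial limit [13]. We use (H3) only through the following theorem of Balcar, Jech and Pazák [1] and Veličković [23]. Under (H3), a weakly distributive complete Boolean algebra with no uncountable disjoint family carries a strictly positive continuous submeasure. It therefore satisfies the σ-finite chain condition. Here *weakly distributive* means that, given a sequence of partitions of unity, every nonzero element dominates a nonzero element meeting only finitely many members of each partition.

PROPOSITION 6.1. *Assume (H1) and (H2). If (F) holds, then $B$ has no uncountable disjoint family and is weakly distributive.*

*Proof.* Let $(X_\xi)_{\xi<\omega_1}$ be a base of $\mathcal U$, and suppose $(b_\xi)_{\xi<\omega_1}$ are disjoint and nonzero. Over $2^{\mathbb N}$ with the coin-tossing measure, put
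$$A=\bigcup_\xi\{Z:Z\supset X_\xi\}\times b_\xi.$$
This is a test. Indeed, the sets $D=\bigcup b_\xi$ and $D_j=\bigcup\{b_\xi:j\in X_\xi\}$ are open, and $(Z,k)\in A$ means that $k\in D$ and that $j\in Z$ whenever $k\in D_j$. Its size is zero, while $A[Z]\ne0$ for all $Z\in\mathcal U$. But $\mathcal U$ is not null, since it and its image under complementation cover $2^{\mathbb N}$. This contradicts (F).

Suppose now that weak distributivity fails below $a\ne0$, for partitions $(b_{n,j})_j$. Define $g_n:K\to\mathbb N$ to be $j$ on $b_{n,j}$, and $1$ on the remaining nowhere dense set. For each $h:\mathbb N\to\mathbb N$, the set $\{k\in a:g_n(k)\le h(n)\text{ for all }n\}$ is meager. Applying this to the finite modifications of $h$, we obtain
$$N_h(k)=\{n:g_n(k)>h(n)\}\text{ is infinite for quasi-all }k\in a.\tag{6.1}$$

Let $\mathcal F$ consist of the sets $Z$ for which there is an $h$ such that, for quasi-all $k\in a$,
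$$g_n(k)\in Z\quad\text{for all but finitely many }n\in N_h(k).$$
By (6.1), this is a filter. If $\phi$ is finite-to-one, then $\phi(j)$ is large exactly when $j$ is large. So replacing every $g_n$ by $\phi\circ g_n$ preserves (6.1) and replaces $\mathcal F$ by its image.

By (H2) we may thus assume that $\mathcal F$ is the cofinite filter or an ultrafilter. In the latter case apply (H2) to $\mathcal F\cap\mathcal U$. An intersection of two ultrafilters is never the cofinite filter, so $\mathcal F$ and $\mathcal U$ have a common finite-to-one image. Hence we may assume that $\mathcal F$ is the cofinite filter or a P-point.

Let $T_n=(\mathbb Z/2^n\mathbb Z)^{\mathbb N}$ and $T=\prod T_n$, with Haar measure. Put $Z_n(t)=\{j:t_n(j)=0\}$. By the Borel–Cantelli lemma, the test
$$A=\{(t,k):g_n(k)\in Z_n(t)\text{ for infinitely many }n\}$$
has size zero. So $A[t]=0$ for almost every $t$. For such $t$,
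$$Z\setminus Z_n(t)\text{ finite for all }n\quad\Longrightarrow\quad\mathbb N\setminus Z\in\mathcal F.\tag{6.2}$$
To see this, take $h(n)$ to be an upper bound of $Z\setminus Z_n(t)$.

Almost surely all the sets $Z_1(t)\cap\dots\cap Z_n(t)$ are infinite. Then some infinite $Z$ satisfies the hypothesis of (6.2). So $\mathcal F$ is not the cofinite filter, and must be a P-point.

The set $S_n=\{s\in T_n:\{j:s(j)=0\}\in\mathcal F\}$ is then a subgroup of finite index, so it is not null. It is invariant under finite changes of coordinates, so it is thick by the zero-one law. We can therefore choose $t\in\prod S_n$ with $A[t]=0$. All the $Z_n(t)$ belong to $\mathcal F$, so some $Z\in\mathcal F$ satisfies the hypothesis of (6.2). This is a contradiction. □

THEOREM 6.1. *Assume (H1)–(H3). Then an order complete Banach lattice has the Rademacher property if and only if it is of measure type.*

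*Proof.* Measure type is sufficient by Theorem 4.1. If $Y$ has the Rademacher property, then Propositions 3.1 and 6.1, together with (H3), give the σ-finite chain condition. There is no medial limit, so Theorem 5.1 shows that $Y$ is of measure type. □

It remains to check that the hypotheses can hold together. This is a combination of standard forcing arguments.

LEMMA 6.1. *If there is a supercompact cardinal, then (H1)–(H3) hold in a forcing extension.*

*Proof.* After a small forcing, assume the continuum hypothesis and fix a P-point $\mathcal U$. Call a proper forcing *admissible* if $\mathcal U$ generates an ultrafilter in its extensions. We use three known facts.

(i) Countable support iterations of admissible forcings are admissible, and $\mathcal U$ still generates a P-point after them [4].

(ii) Miller forcing preserves P-points [15].

(iii) The P-ideal dichotomy holds if, in every proper forcing that adds no reals, any $\aleph_1$ dense sets are met by a filter [21]. Such forcings are admissible.

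Run Baumgartner's iteration for the proper forcing axiom [10, Chapter 31], using the value of the Laver function only when it names an admissible forcing. The reflection argument is unchanged, since admissibility passes to sufficiently closed inner models. In the extension, any $\aleph_1$ dense subsets of an admissible forcing are met by a filter. So (H1) and (H3) hold.

A family of infinite subsets of $\mathbb N$ is *groupwise dense* if it is closed under infinite subsets and finite changes, and contains a union of intervals from every partition of $\mathbb N$ into finite intervals. Blass and Laflamme [3] proved that $\mathfrak u<\mathfrak g$ implies (H2). In view of (H1), it thus suffices to show that any $\aleph_1$ groupwise dense families have a common member.

A Miller condition $p$ is a tree of finite increasing sequences in which each node extends to a splitting node, that is, one with infinitely many immediate successors. Fix a splitting node $s_0$ of $p$. Partition $\mathbb N$ into consecutive intervals $I_i$ so that each splitting node with entries below $I_i$ has a proper splitting extension whose new entries lie in $I_i$. Only finitely many nodes are involved at each step.

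Let $\mathcal G$ be groupwise dense, and let $Z\in\mathcal G$ be a union of these intervals. The splitting nodes extending $s_0$ with new entries in $Z$ generate a condition below $p$. The ranges of all its branches belong to $\mathcal G$. So conditions with this property are dense.

Given $\aleph_1$ families, take a filter meeting the corresponding dense sets and containing conditions with arbitrarily long stems. The union of the stems is a branch of every condition in the filter. Its range belongs to all the families. □

COROLLARY. *If ZFC with a supercompact cardinal is consistent, then the statement "an order complete Banach lattice has the Rademacher property if and only if it is of measure type" is independent of ZFC.*

*Proof.* It holds in the model of Lemma 6.1. By Theorem 5.1 it fails under the continuum hypothesis. □

**7. Discussion of related work.** The mappings and the generalized gradient studied here are those of Papageorgiou [17]. Thibault [20] and Páles and Zeidan [16] construct generalized derivatives of norm Lipschitz mappings from ordinary derivatives, under hypotheses such as reflexivity or the Radon–Nikodým property. Their limits are topological, whereas ours are order limits. Lemma 2.1 is an elementary form of the Boolean valued method of Kusraev and Kutateladze [12]. The curve in Proposition 3.1 is a parametrized version of the classical construction of a Lipschitz function that is not differentiable on a given null set (see [24]).

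The closest earlier results concern Fubini's theorem. Property (F) is a form of the Fubini property of Recław and Zakrzewski [18]. In forcing language, (O) says that $B$ preserves outer measure. Christensen [5] showed that Fubini's theorem fails for pathological submeasures. His result covers the measure-theoretic content of the corollary in §4 for algebras with a continuous submeasure, such as Talagrand's example [19].

Farah and Zapletal [8] proved that, among suitably definable ccc σ-ideals, only those giving the measure algebra commute with the Lebesgue null ideal. We assume no definability. Theorem 5.1 determines exactly when the corresponding conclusion holds for all algebras with the σ-finite chain condition. The proof of Theorem 6.1 shows that, under (H1)–(H3), property (F) characterizes measure algebras among all complete Boolean algebras.

Lemma 4.1 uses Kelley's separation argument [11]. Its passage to a disjoint sequence is a randomized version of an idea from Todorcevic's work on the σ-finite chain condition [22], with no assumption of weak distributivity. Lemma 4.2 is modelled on the extraction of the countably additive part of a finitely additive measure, with tests in place of partitions. The operator $P$ in §5 is the transition operator of a finitely additive strategy in the sense of Dubins and Savage [7], and the use of least harmonic majorants as suprema is classical. Applying the filter dichotomy to questions of measurability is Larson's idea [13].

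We have not determined whether a large cardinal is needed in §6. Nor have we characterized the lattices that satisfy the mean value inequality when its hypothesis is imposed at every point of a segment, rather than on a thick set.
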